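# Automatic Countermodels Capture the Decidable Ontologies for Conjunctive Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a finite set of existential rules *automatically controllable* if every conjunctive query that it does not entail over a database fails in some model presented by finite automata. Query answering is decidable for such sets. We prove that this criterion is expressively complete for Ontology-based Conjunctive Query Answering (OCQA). Over disjoint finite data and query schemas, automatically controllable sets of disjunctive embedded dependencies define exactly the decidable OCQA ontologies. Automatically controllable sets of tuple-generating dependencies define exactly the decidable ones that are closed under database homomorphisms. Our rule sets use auxiliary relations, and they remain controllable when databases and queries mention these relations. We also show that finite controllability, the finite-width criteria and UCQ-rewritability all miss one simple decidable ontology.

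## 1 Introduction

In ontology-based query answering, one is given a database $D$, a logical theory $\Sigma$ and a query $q$, and asks whether $D\cup\Sigma\models q$. For existential rules and conjunctive queries, a positive answer always has a finite proof, but the problem is undecidable. Much of the field is therefore a search for conditions under which negative answers can be certified too.

Several general conditions are known. The rules may have finite universal models, or universal models of finite treewidth, or they may allow every query to be rewritten as a union of conjunctive queries (UCQ) [Baget *et al.*, 2011]. Non-entailed queries may have finite countermodels [Rosati, 2011], or countermodels of finite partitionwidth [Feller *et al.*, 2025]. Is there a single condition of this kind under which *all* decidable knowledge can be expressed?

The framework of Zhang, Zhang and You [2016] makes the question precise. They identify an ontology with the set of database-query pairs that it entails, and prove that disjunctive embedded dependencies (DEDs) define exactly the recursively enumerable ontologies. Zhang [2021] obtained the corresponding result for tuple-generating dependencies (TGDs). Neither result provides certificates for negative answers.

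For one fixed query, the question was settled by Bourgaux *et al.* [2021]: TGDs with terminating chase express all decidable homomorphism-closed classes of databases. An ontology, however, must answer infinitely many queries with the same rules, and a terminating chase does not suffice for this.

In this paper we answer the question for ontologies. We introduce *automatic controllability*, which asks for countermodels whose elements are words and whose relations are recognized by finite automata (Section 3). We prove that, over disjoint finite data and query schemas and with auxiliary relations allowed, automatically controllable DED sets define exactly the decidable ontologies. TGDs suffice exactly for the homomorphism-closed ones (Sections 4 and 5). Thus every decidable ontology has a finite axiomatization in which each positive answer has a proof and each negative answer has a countermodel given by finite automata. None of the conditions listed above has this property (Section 4). Like them, ours is a semantic condition, and this is unavoidable.

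## 2 Preliminaries

**Databases and instances.** A *schema* is a finite set of relation symbols. An *instance* is a countable set of facts whose *elements* are constants or nulls. A *database* $D$ is a finite instance without nulls, and $adom(D)$ is its set of constants. A *homomorphism* is a map on elements that preserves facts. It may move constants unless we say otherwise.

**Queries and existential rules.** A *Boolean conjunctive query* (BCQ) is the existential closure of a nonempty conjunction of relational atoms over variables and constants. A *DED* is a constant-free sentence

$$\forall\vec x\,\big(\phi(\vec x)\to\exists\vec z_1.\psi_1\vee\dots\vee\exists\vec z_k.\psi_k\big),$$

where $k\ge1$, the *body* $\phi$ is a possibly empty conjunction of relational atoms containing all of $\vec x$, and each $\psi_i$ is a conjunction of relational atoms and equalities. It is a *TGD* if $k=1$ and there are no equalities. We omit universal quantifiers.

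A *model* of $D\cup\Sigma$ is an instance that contains $D$ and satisfies $\Sigma$. Equality is identity, so distinct constants are unequal. An instance is *sound* for $D\cup\Sigma$ if it maps into every model by a homomorphism that fixes constants. A sound model is *universal*, and it satisfies exactly the entailed BCQs.

A *chase step* adds the head of a TGD for a match of its body, with new nulls for the existential variables. Chase steps preserve soundness. The *standard chase* performs only those steps whose head is not yet satisfied. We use the following result.

**Theorem 1** ([Bourgaux *et al.*, 2021]). *Let $\mathcal K$ be a decidable class of databases over a schema $\mathcal S$ that is closed under homomorphisms. There is a finite set $\Gamma$ of TGDs, with a nullary symbol $\mathsf{Goal}$, such that:*

1. *for every database $B$ over $\mathcal S$, we have $B\cup\Gamma\models\mathsf{Goal}$ iff $B\in\mathcal K$;*
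2. *the standard chase of $\Gamma$ terminates on every database.*

**Ontologies.** Throughout, $\mathcal D$ and $\mathcal Q$ are disjoint schemas. A *quasi-OCQA ontology* is a set of pairs $(D,q)$, where $D$ is a database over $\mathcal D$ and $q$ is a BCQ over $\mathcal Q$ with constants from $adom(D)$.

**Definition 1.** A quasi-OCQA ontology $O$ is an *OCQA ontology* if:

- (O1) $(D,q),(D,q')\in O$ implies $(D,q\wedge q')\in O$;
- (O2) $(D,q)\in O$ and $q\models q'$ imply $(D,q')\in O$;
- (O3) $(D,q)\in O$ implies $(D',h(q))\in O$ for every injective homomorphism $h:D\to D'$.

It is *homomorphism-closed* if (O3) holds for all homomorphisms.

This is the definition of Zhang, Zhang and You [2016], with closure under renaming of constants made explicit as in [Zhang, 2021]. A rule set $\Sigma$, over a schema that includes $\mathcal D\cup\mathcal Q$, *defines* $O$ if $O$ consists of the pairs $(D,q)$ as above with $D\cup\Sigma\models q$.

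## 3 Automatic countermodels

### 3.1 A decidability criterion

A relation on words is *regular* if a finite automaton recognizes its tuples when the words are written one above another, aligned at their right ends and padded on the left. The customary left alignment is obtained by reversing all words.

**Definition 2.** An instance is *automatic* if its elements can be named by distinct words over a finite alphabet so that all its relations are regular.

Regular relations are effectively closed under first-order definitions. Hence one can decide, from the automata, whether an automatic instance satisfies a first-order sentence [Khoussainov and Nerode, 1995; Bárány *et al.*, 2011].

**Definition 3.** A finite set $\Sigma$ of DEDs is *automatically controllable* if, for every database $D$ and BCQ $q$ over the entire schema of $\Sigma$ with $D\cup\Sigma\not\models q$, some automatic model of $D\cup\Sigma$ falsifies $q$.

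The definition does not distinguish data, query and auxiliary symbols. Like finite controllability, it is a property of the rules alone.

**Proposition 2.** *A single algorithm decides $D\cup\Sigma\models q$ for all automatically controllable $\Sigma$.*

*Proof.* Search in parallel for a first-order proof and for automata presenting a countermodel, together with words naming the constants of $D$ and $q$. Every candidate can be checked, and exactly one search succeeds. □

### 3.2 Comparison with other criteria

Call an instance *tree-like* if its elements can be identified with nodes of the infinite binary tree so that its relations are definable in monadic second-order logic (MSO), using finitely many unary labels on the tree. This covers all instances of finite partitionwidth, and hence all instances that are finite or have finite treewidth or cliquewidth [Blumensath, 2006; Feller *et al.*, 2025].

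**Proposition 3.** *If some tree-like model of $D\cup\Sigma$ falsifies $q$, then so does some automatic model.*

The proof is in Appendix A.1. It follows that rule sets satisfying finite controllability or any of the finite-width criteria are automatically controllable. Not every decidable rule set is, however.

**Example 1.** Consider the rules

$$\begin{gathered}
\mathsf T(x),\mathsf T(y)\to\exists z.\,\mathsf P(x,y,z)\wedge\mathsf T(z),\qquad \mathsf T(x)\to\mathsf{Eq}(x,x),\\
\mathsf P(x,y,z),\mathsf P(x',y',z'),\mathsf{Eq}(z,z')\to\mathsf{Eq}(x,x')\wedge\mathsf{Eq}(y,y').
\end{gathered}$$

Once a database is closed under the last two rules, the third rule derives nothing new in the chase. The first two rules are sticky, so entailment is decidable [Calì *et al.*, 2012].

The database $\{\mathsf T(a),\mathsf T(b)\}$ does not entail $\mathsf{Eq}(a,b)$. In an automatic model, though, pumping gives a witness $z$ for the first rule that is at most a constant longer than the longer of $x$ and $y$. With these witnesses, the $2^{2^n}$ full binary terms of depth $n$ over $a,b$ take only $2^{O(n)}$ values. For large $n$ two terms get the same value, and the rules then force $\mathsf{Eq}(a,b)$. □

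## 4 Decidable OCQA ontologies

### 4.1 Expressive completeness

Our main theorem says that, for a decidable ontology, obstacles such as Example 1 can always be removed by changing the axiomatization.

**Theorem 4.** *Let $\mathcal D,\mathcal Q$ be disjoint finite schemas, and let $O$ be a quasi-OCQA ontology over them.*

1. *$O$ is defined by an automatically controllable set of DEDs iff it is a decidable OCQA ontology.*
2. *$O$ is defined by an automatically controllable set of TGDs iff it is a decidable, homomorphism-closed OCQA ontology.*

*In the first statement, all rules but one can be taken to be TGDs.*

The proof is given in Section 5.

*Remark 1.* The countermodel must be allowed to depend on the query. BCQs can be evaluated on a fixed automatic instance in polynomial space, using a product automaton. Decidable ontologies, in contrast, can be arbitrarily hard on a fixed database. For an example, take an infinite decidable set $X$ of positive integers. Consider the constant-free BCQs that hold in the disjoint union of the directed paths with lengths in $X$, where two unary symbols mark the first and last vertices. This ontology is decidable and encodes $X$.

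*Remark 2.* No recursively enumerable class of automatically controllable sets satisfies Theorem 4 for all schemas. With Proposition 2, such a class would give an effective enumeration of deciders covering all decidable homomorphism-closed queries. The diagonal argument of Bourgaux *et al.* [2021] excludes this.

### 4.2 Incompleteness of the earlier criteria

A TGD set is *UCQ-rewritable* if every conjunctive query, possibly with free variables, has a UCQ rewriting that is correct on all databases.

**Proposition 5.** *For a query schema with two binary symbols, there is a decidable, homomorphism-closed OCQA ontology that is defined neither by a UCQ-rewritable finite set of TGDs nor by a set of DEDs whose non-entailed BCQs all have tree-like countermodels.*

The proof is in Appendix A.2. The answers of this ontology do not depend on the database at all.

## 5 Proof of the main theorem

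The "only-if" directions follow from Proposition 2 and standard closure properties. Conditions (O1)–(O3) hold for every constant-free theory. For TGDs, a homomorphism between databases extends to their chases, which gives closure under all homomorphisms.

For the converse we prove a stronger statement, and derive the case of DEDs from it in Section 5.7.

**Proposition 6.** *Every decidable, homomorphism-closed OCQA ontology $O$ is defined by a finite TGD set $\Sigma$ with the following property. For every database $D$ over the schema of $\Sigma$ and every $m\ge1$, there is an automatic model of $D\cup\Sigma$ that satisfies a BCQ with at most $m$ atoms only if $D\cup\Sigma$ entails it.*

Fix such an ontology $O$ until the end of Section 5.6.

### 5.1 General idea of the proof

We arrange all BCQs in a tree in which each child adds one atom to its parent. A *walk* moves up and down this tree, and may enter only queries that belong to $O$ for the given database.

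The nulls in output facts are *tokens*. A token accompanies a walk, and at each moment it either plays a variable of the current query or is free. A free token may take a variable when the walk enters the node that introduces it. It keeps that variable until the walk leaves the node's subtree.

An atom on tokens is output if, during every visit to a node, the tokens realize the atom either there or during a visit to a child. Given finitely many output atoms, we can descend through nested visits and collect them one by one. We arrive at a single query of $O$ that contains them all. Hence the output satisfies no unwanted query.

The same observation shows that $m$ atoms need only $m$ levels of nested visits. Cutting the tree at a large depth therefore does not affect small queries. After the cut, walks and tokens are words over a finite alphabet, and the model becomes automatic. Queries on auxiliary symbols could still detect the cut. To prevent this, we add a *sink* to which the deep part of any query can be mapped.

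### 5.2 The rules

Let $r\ge1$ bound the arities in $\mathcal Q$. A *pattern* $\pi$ is a symbol $R\in\mathcal Q$ together with a set of its argument positions. We write $\pi(\vec c\mid\vec t)$ for the $R$-atom with $\vec t$ in these positions and $\vec c$ in the others.

**Testing membership in $O$.** Let $\mathcal S$ extend $\mathcal D$ by unary symbols $\mathsf{Root}$ and $\mathsf{Last}$ and a symbol $\mathsf L_\pi$ for each pattern. A fact $\mathsf L_\pi(u,u',\vec s,\vec c,\vec t)$ describes an edge from $u$ to $u'$ that introduces $r$ variables $\vec s$ and the atom $\pi(\vec c\mid\vec t)$.

A *trace* in an $\mathcal S$-database $B$ consists of:

- a nonempty sequence of facts $\mathsf L_{\pi_j}(u_{j-1},u_j,\vec s_j,\vec c_j,\vec t_j)\in B$, for $1\le j\le n$, with $\mathsf{Root}(u_0),\mathsf{Last}(u_n)\in B$;
- tuples $\vec y_j$ of variables $y_{l,i}$ ($l\le n$, $i\le r$) that become $\vec t_j$ when each $y_{l,i}$ is replaced by the $i$-th entry of $\vec s_l$.

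The trace *spells* the BCQ with atoms $\pi_j(\vec c_j\mid\vec y_j)$. Let $\mathcal K$ contain $B$ if the edges described in $B$ contain a directed cycle, or if some trace spells a query $q$ with $(B|_{\mathcal D},q)\in O$.

An acyclic $B$ has finitely many traces, so $\mathcal K$ is decidable. A homomorphism $h$ preserves the existence of a cycle, and it turns a trace spelling $q$ into one spelling $h(q)$. So $\mathcal K$ is closed under homomorphisms. Let $\Gamma$ be given for $\mathcal K$ by Theorem 1.

**Conventions.** The symbols in $\mathcal D\cup\mathcal Q\cup\{\mathsf{Dom},\mathsf{Root},\mathsf{Sink},\mathsf{Any}\}$ are *plain*. All other symbols of $\Sigma$ are *anchored*. In an anchored atom, the arguments before the semicolon are *anchors* and the others are *parameters*. If there is no semicolon, all arguments are anchors.

A tuple in place of a single argument abbreviates a componentwise conjunction. For example, $\mathsf{El}(z;\vec x,\vec t)$ means $\bigwedge_i\mathsf{El}(z;x_i,t_i)$. Rules that mention $\pi$ are included for every pattern.

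**The tree of queries.**

$$\begin{aligned}
&R(\vec y)\to\mathsf{Dom}(y_i)\qquad(R\in\mathcal D)&&(1)\\
&\to\exists v z x.\ \mathsf{Root}(v)\wedge\mathsf{Node}(v)\wedge\mathsf{At}(z,v)\wedge\mathsf{El}(z;x,v)\wedge\mathsf{Seed}(z;x)&&(2)\\
&\mathsf{Node}(v),\mathsf{Dom}(\vec c),\mathsf{Term}(v;\vec t\setminus\vec s)\to\exists w\vec s.\ \mathsf{Node}(w)\wedge\mathsf{Ch}(v,w)\wedge\mathsf{New}(w;\vec s)\\
&\qquad\wedge\mathsf{Term}(w;\vec s)\wedge\mathsf{Has}_\pi(w;\vec c,\vec t)\wedge\mathsf{Log}_\pi(w;v,w,\vec s,\vec c,\vec t)&&(3)\\
&\mathsf{Node}(v)\to\mathsf{Anc}(v;v)&&(4)\\
&\mathsf{Ch}(v,w),P(v;\vec y)\to P(w;\vec y)\qquad(P\in\{\mathsf{Anc},\mathsf{Term},\mathsf{Has}_\pi,\mathsf{Log}_\pi\})&&(5)\\
&\mathsf{Ch}(v,w)\to\mathsf{Link}(v,w;v,w)&&(6)\\
&\mathsf{Ch}(v,w),\mathsf{New}(w;s)\to\mathsf{Link}(v,w;v,s)&&(7)\\
&\mathsf{Ch}(v,w),\mathsf{Term}(v;s)\to\mathsf{Link}(v,w;s,s)&&(8)\\
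&\mathsf{Link}(v,w;t,t')\to\mathsf{Link}(w,v;t',t)&&(9)
\end{aligned}$$

In (3), $\vec s$ has length $r$. There is one rule for every way of choosing each entry of $\vec t$ as either a member of $\vec s$ or a separate universal variable. The relation $\mathsf{Link}$ lists the permitted changes in a token's *status*, where status $v$ at node $v$ means that the token is free.

**Admissible moves.** Each node runs its own copy of $\Gamma$. Let $\Gamma^+$ result from $\Gamma$ by replacing every atom $P(\vec y)$ with $P^+(v;\vec y)$ and adding $\mathsf{Node}(v)$ to every body, where $v$ is a new variable. We include $\Gamma^+$ and

$$\begin{aligned}
&\mathsf{Node}(v),P(\vec y)\to P^+(v;\vec y)\qquad(P\in\mathcal D\cup\{\mathsf{Root}\})&&(10)\\
&\mathsf{Node}(v)\to\mathsf{Last}^+(v;v)&&(11)\\
&\mathsf{Log}_\pi(v;\vec y)\to\mathsf L_\pi^+(v;\vec y)&&(12)\\
&\mathsf{Ch}(v,w),\mathsf{Goal}^+(w)\to\mathsf{Move}(v,w)\wedge\mathsf{Move}(w,v)&&(13)
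\end{aligned}$$

**Walks, tokens and output.** The atom $\mathsf{El}(z;x,t)$ says that $x$ is a token of the walk $z$ with current status $t$. Let $\mathit{Adv}$ abbreviate $\mathsf{Step}(z,v,z',v'),\mathsf{Next}(z,z';\vec x,\vec x')$.

$$\begin{aligned}
&\mathsf{At}(z,v),\mathsf{Move}(v,v')\to\exists z'.\ \mathsf{Step}(z,v,z',v')\wedge\mathsf{At}(z',v')&&(14)\\
&\mathsf{Step}(z,v,z',v'),\mathsf{El}(z;x,t),\mathsf{Link}(v,v';t,t')\\
&\qquad\to\exists x'.\ \mathsf{Next}(z,z';x,x')\wedge\mathsf{El}(z';x',t')&&(15)\\
&\mathsf{At}(z,w),\mathsf{Ch}(v,w),\mathsf{El}(z;\vec x,\vec t),\mathsf{Has}_\pi(w;\vec c,\vec t)\\
&\qquad\to\mathsf{Done}_\pi(z;w,\vec c,\vec x)\wedge\mathsf{Done}_\pi(z;v,\vec c,\vec x)&&(16)\\
&\mathsf{Done}_\pi(z;u,\vec c,\vec x),\mathit{Adv},\mathsf{Anc}(v';u)\to\mathsf{Done}_\pi(z';u,\vec c,\vec x')&&(17)\\
&\mathsf{Seed}(z;x),\mathsf{Dom}(\vec c)\to\mathsf{Run}_\pi(z;\vec c,x,\dots,x)&&(18)\\
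&\mathsf{Run}_\pi(z;\vec c,\vec x),\mathit{Adv},\mathsf{Ch}(v,v')\to\mathsf{Run}_\pi(z';\vec c,\vec x')&&(19)\\
&\mathsf{Run}_\pi(z;\vec c,\vec x),\mathit{Adv},\mathsf{Done}_\pi(z;v,\vec c,\vec x)\to\mathsf{Run}_\pi(z';\vec c,\vec x')&&(20)\\
&\mathsf{Root}(v),\mathsf{At}(z,v),\mathsf{Run}_\pi(z;\vec c,\vec x),\mathsf{Done}_\pi(z;v,\vec c,\vec x)\to\pi(\vec c\mid\vec x)&&(21)
\end{aligned}$$

**The sink.** Below, $R$ ranges over all symbols of $\Sigma$ and $P$ over the anchored ones.

$$\begin{aligned}
&\to\exists s.\ \mathsf{Sink}(s)&&(22)\\
&R(\vec y)\to\mathsf{Any}(y_i)&&(23)\\
&P(\vec p;\vec y),\mathsf{Sink}(p_i)\to\mathsf{Sink}(p_j)&&(24)\\
&\mathsf{Sink}(\vec p),\mathsf{Any}(\vec y)\to P(\vec p;\vec y)&&(25)
\end{aligned}$$

Let $\Sigma$ consist of $\Gamma^+$ and (1)–(25). The rules (3)–(20) and those of $\Gamma^+$ have the following property.

> **(A)** The body contains anchored atoms, and these are connected through shared anchors. All head atoms are anchored. Each of their anchors is existential or is an anchor in the body.

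### 5.3 A family of models

Let $D$ be any database over the schema of $\Sigma$, and let $N\in\{1,2,\dots\}\cup\{\infty\}$. Let $S$ be the set of constants that satisfy $\mathsf{Sink}$ after $D$ is closed under (24). Remove from $D$ the facts with an anchor in $S$, and extend the rest in four stages.

1. Apply (1), and apply (2) once. The constants of $D$ and the three new nulls are the *base elements*, and have *depth* $0$. Now apply (3)–(9) exhaustively, using each rule (3) once per match. If $v$ has depth less than $N$, create new nulls $w,\vec s$, one level deeper than $v$. We call $w$ a *fresh node*, $v$ its *parent*, and $\vec s$ its *slots*. If $v$ has depth $N$, add the head with $w=v$ and with the slots of $v$ as $\vec s$.
2. Apply (10)–(12). At each node $v$, run the standard chase of $\Gamma^+$, giving the new nulls the depth of $v$. Then apply (13). Call the result $C_N$.
3. Apply (14) and (15) once per match, and (16)–(20) exhaustively. A null $z'$ created by (14) is a *fresh walk* and has the depth of $v'$. A null $x'$ created by (15) is a *token of* $z'$ and has the depth of $z'$. Call the result $W_N$.
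4. Add a null $\star$ of depth $0$. Make $\mathsf{Sink}$ true on $S\cup\{\star\}$, and $\mathsf{Any}$ true on all elements. Add all anchored facts whose anchors all lie in $S\cup\{\star\}$, with arbitrary elements as parameters. We call these the *sink facts*. Finally apply (21), and call the result $M_N$.

By induction on depth, Stage 1 produces finitely many facts at each depth. Each chase in Stage 2 terminates by Theorem 1. Hence $C_N$ is finite if $N$ is finite.

**Lemma 7.** *$M_N$ is a model of $D\cup\Sigma$, and $M_\infty$ is universal.*

*Proof.* The removed facts are sink facts, so $D\subseteq M_N$. By (A), no fact of $W_N$ has an anchor in $S\cup\{\star\}$.

Consider a match of a rule with property (A). By connectedness, its anchored facts either all belong to $W_N$ or are all sink facts. In the first case, the head is satisfied by construction. In the second, take $\star$ for every existential variable. The remaining rules hold by Stages 1 and 4.

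For $N=\infty$, every added fact is justified by a chase step, so $M_\infty$ is sound. □

Induction on the construction gives three further facts about $W_N$.

> **(B)** Plain facts contain only base elements. In an anchored fact, the depths of the anchors differ by at most one, and no parameter is deeper than the deepest anchor. A fact whose anchors have depth $0$ is derived using only elements of depth $0$.

> **(C)** A $\mathsf{Ch}$-fact involving a fresh node leads from a parent to its child, or is a loop at depth $N$. All $\mathsf{Move}$- and $\mathsf{Link}$-facts anchored at a fresh node come from such edges, by (13) and (6)–(9).

> **(D)** For a fresh node $w$, the parameters of $\mathsf{Term}(w;\cdot)$ and $\mathsf{Has}_\pi(w;\cdot)$ are base elements or slots of nodes on the path to $w$, including $w$. In particular, they are not fresh nodes.

**Lemma 8.** *If $N$ is finite, then $M_N$ is automatic.*

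The proof, in Appendix A.3, names walks and tokens by their histories.

### 5.4 Walks and visits

A fresh walk $z$ has a unique history $z_0,\dots,z_n=z$, with $z_0$ a base element. It passes through a sequence $v_0,\dots,v_n$ with $\mathsf{At}(z_0,v_0)$ and $\mathsf{Move}(v_{j-1},v_j)$. A token $x$ of $z$ has a unique history $x_0,\dots,x_n=x$ and statuses $t_0,\dots,t_n$, with $\mathsf{El}(z_0;x_0,t_0)$ and $\mathsf{Link}(v_{j-1},v_j;t_{j-1},t_j)$. Conversely, any $z_0,x_0$ and sequences $(v_j),(t_j)$ satisfying these conditions determine a walk and a token.

A *candidate* on $z$ is a triple $\alpha=(\pi,\vec c,\vec x)$, where $\vec c$ consists of base elements and $\vec x$ of tokens of $z$. Every $\mathsf{Run}$- or $\mathsf{Done}$-fact anchored at $z$ concerns a candidate on $z$. Write $\vec x_j$ and $\vec t_j$ for the history and the statuses of $\vec x$ at time $j$. The candidate *hits* at time $j$ if $\mathsf{Has}_\pi(v_j;\vec c,\vec t_j)$ holds.

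Put $\Delta_j=\{u:\mathsf{Done}_\pi(z_j;u,\vec c,\vec x_j)\}$, and let $\rho_j$ be the statement $\mathsf{Run}_\pi(z_j;\vec c,\vec x_j)$. Rules (16)–(20) give, for $j\ge1$,

$$\Delta_j=\{u\in\Delta_{j-1}:\mathsf{Anc}(v_j;u)\}\cup H_j,\tag{26}$$

$$\rho_j\iff\rho_{j-1}\wedge\big(\mathsf{Ch}(v_{j-1},v_j)\vee v_{j-1}\in\Delta_{j-1}\big).\tag{27}$$

Here $H_j$ is the union of the sets $\{u,v_j\}$ with $\mathsf{Ch}(u,v_j)$ if $\alpha$ hits at time $j$, and is empty otherwise.

A *visit* to a fresh node $w$ is a maximal interval $[a,b]$ of times spent in the subtree of $w$, with $b<n$. By (C), $v_a=v_b=w$, and both $v_{a-1}$ and $v_{b+1}$ are the parent of $w$. The *subvisits* of a visit are the visits to children of $w$ that it contains.

A candidate *hits at the visit* if it hits at some time $j\in[a,b]$ with $v_j=w$. The visit *serves* the candidate if the candidate hits at the visit or at one of its subvisits.

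**Lemma 9.** *Let $V=[a,b]$ be a visit to a node $w$ of depth less than $N$.*

1. *Every token has the same status at all times $j\in V$ with $v_j=w$.*
2. *A candidate that hits at $V$ hits at every subvisit of $V$.*
3. *For every candidate, $\rho_{b+1}$ holds iff $\rho_b$ holds and $V$ serves the candidate.*

*Proof.* (1) A status at $w$ is either $w$ or an element $t$ with $\mathsf{Term}(w;t)$. For any status $t$, put $t|_w=t$ if $\mathsf{Term}(w;t)$, and $t|_w=w$ otherwise. A link inside the subtree of $w$ either preserves the status, or joins two elements that are fresh nodes or slots of proper descendants of $w$. By (D), it preserves $t|_w$ in both cases. So $t|_w$ is constant on $V$, and it equals the status whenever the walk is at $w$.

(2) By (1), the candidate hits just before each subvisit. By (D), none of its statuses is then $w$, so the step to the child preserves all of them. The child inherits the $\mathsf{Has}$-fact by (5).

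(3) By (B), $w\notin\Delta_{a-1}$. Throughout $V$ we have $\mathsf{Anc}(v_j;w)$. Moreover, $w\in H_j$ iff the candidate hits at time $j$ and $v_j$ is $w$ or a child of $w$. Hence, by (26), $w\in\Delta_b$ iff $V$ serves the candidate. The step from $w$ to its parent is not a $\mathsf{Ch}$-edge, so (27) gives the claim. □

### 5.5 The rules define the ontology

**Proposition 10.** *$\Sigma$ defines $O$.*

*Proof.* Let $D$ be a database over $\mathcal D$. We work in the universal model $M_\infty$, whose nodes other than $\star$ form a tree with root $v_0$.

For a fresh node $w$, let $q_w$ consist of the atoms $\pi(\vec c\mid\vec t)$ with $\mathsf{Has}_\pi(w;\vec c,\vec t)$, where slots are read as variables. The input to $\Gamma$ at $w$ consists of $D$ and a description of the path from $v_0$ to $w$. It is acyclic, and its only trace spells $q_w$. Hence the moves between $w$ and its parent exist iff $(D,q_w)\in O$.

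Rule (21) applies only to fresh walks that return to $v_0$. Regard such a walk as one further visit, to the root, at which no candidate hits. We have $\Delta_0=\emptyset$, and $\rho_0$ holds whenever $\vec c$ is over $adom(D)$. By (26), $v_0\in\Delta_n$ iff the root visit serves the candidate. Together with (27) and Lemma 9(3), this gives:

> Rule (21) outputs a candidate on such a walk iff every visit serves it.

Suppose that $M_\infty\models q$ for a BCQ $q$ over $\mathcal Q$. Group the facts in a match of $q$ according to a walk that outputs them, and consider the candidates of one group. Start at the root visit. While some candidate does not hit at the current visit, pass to a subvisit at which it hits. By Lemma 9(2), earlier hits persist. We thus reach a visit to a fresh node $w$ at which all these candidates hit.

By Lemma 9(1), sending tokens to their statuses at this visit maps the group into $q_w$ and fixes constants. Since the walk entered $w$, we have $(D,q_w)\in O$. By (O2), the group, read as a BCQ, also belongs to $O$ for $D$. Different walks have disjoint sets of tokens, so the conjunction of the groups implies $q$. Now (O1) and (O2) give $(D,q)\in O$.

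Conversely, let $(D,q)\in O$. We construct a walk recursively. At a node $v$ we maintain a set $A$ of atoms of $q$ and an injection $g$ from the variables of $A$ to slots, such that the atoms recorded at $v$ are exactly $g(A)$. At the root, $A$ is empty.

For each atom $\beta$ of $q$ outside $A$ in turn, enter the child that adds $\beta$, using $g$ on the old variables and distinct new slots for the others. Recurse with $A\cup\{\beta\}$, and then return to $v$. The child exists by (3). It can be entered because its query is implied by $q$.

Give each variable $y$ of $q$ the token whose status is $g(y)$ when this is defined, and the current node otherwise. Rules (6)–(9) permit these statuses. At each visit, the atoms in $A$ hit, and every other atom of $q$ hits at a subvisit. So all atoms of $q$ are output on these tokens, and $M_\infty\models q$. □

### 5.6 Small queries do not detect the cut

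We return to an arbitrary database $D$ over the schema of $\Sigma$. Let $e$ be the largest arity in $\Sigma$.

**Proposition 11.** *Let $k=4m$ and $N=(e+1)k+3$. If a BCQ $q$ with at most $m$ atoms holds in $M_N$, then $D\cup\Sigma\models q$.*

*Proof.* Take a match of $q$, and replace each fact produced by (21) with the four body facts that produced it. This gives a set $X$ of at most $k$ facts. It suffices to show that $X$ is sound. Since $X$ has at most $ek$ elements, there is a number $d$ with $1\le d\le ek+1$ that is not the depth of any of them.

**A sound target.** Delete from $C_N$ all facts with an anchor of depth $N$. Every consequence of such a fact in Stages 1 and 2 again has an anchor of depth $N$. The remaining facts are therefore obtained by ordinary chase steps. Apply Stage 3 to them, obtaining $W^-\subseteq W_N$. By (B), the two instances agree on facts whose anchors have depth $0$.

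Add the $\mathsf{Sink}$-facts, $\mathsf{Any}$-facts and sink facts of Stage 4, over the elements of $W^-$, the constants of $D$ and $\star$. By (22)–(25), the resulting instance $M^-$ is sound. We construct a homomorphism $f:X\to M^-$ that fixes constants.

**Pruning.** Let $z$ be a fresh walk of depth less than $d$. A *dive* of $z$ is a visit $[a,b]$ to a node of depth $d+1$. Consider the $\mathsf{Run}$- and $\mathsf{Done}$-facts in $X$ that are anchored at walks extending $z_{b+1}$. Their candidates, restricted to this prefix, are the *clients* of the dive. There are at most $k$ clients, and they depend only on $X$ and $z_{b+1}$.

For a visit $V$ within the dive, let $P(V)$ be the set of clients that do not hit at $V$. Keep the dive itself. Recursively, keep a subvisit $V'$ of a kept visit $V$ iff $P(V')\ne P(V)$. Delete every other subvisit $[a',b']$ of a kept visit by removing the times $a',\dots,b'+1$.

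By Lemma 9(2), the sets $P(V)$ strictly decrease along nested kept visits. Inductively, all kept visits have depth at most $d+1+k<N$, so the lemma applies to each of them. By Lemma 9(1), every token of $z$ has the same status at times $a'-1$ and $b'+1$. Pruning all dives therefore turns $z$ into a walk of $W^-$, and every token of $z$ into a token of that walk.

Define $f$ as follows. Elements of depth greater than $d$ go to $\star$. Fresh walks of depth less than $d$, and their tokens, go to their pruned versions. All other elements are fixed.

**Sink facts and deep facts.** The facts added in Stage 4 before (21) are mapped to facts of the same kind in $M^-$. Now suppose that a fact of $X\cap W_N$ contains an element of depth greater than $d$. By (B), it is anchored and all its anchors have depth at least $d$. None has depth exactly $d$, so its image is a sink fact.

**Shallow facts.** It remains to treat the facts of $X\cap W_N$ whose elements all have depth less than $d$. Those that involve no fresh walk are fixed by $f$ and belong to $W^-$.

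Pruning preserves the last node of a walk and the last status of a token. It therefore preserves $\mathsf{At}$ and $\mathsf{El}$. The two walks in a $\mathsf{Step}$- or $\mathsf{Next}$-fact have the same dives, and these are pruned identically. So these facts are preserved too.

Finally, consider a $\mathsf{Run}$- or $\mathsf{Done}$-fact for a candidate $\alpha$ on a fresh walk $z$. The candidate is a client of every dive of $z$. Equations (26) and (27) also hold in $W^-$, with the same initial values. We show by induction along the walk that, at corresponding times outside dives, pruning leaves $\Delta$ unchanged and preserves the truth of $\rho$. Only the passage across a dive needs an argument.

Let $[a,b]$ be a dive entered from the node $v$, which has depth $d$. All nodes in the dive inherit the $\mathsf{Anc}$-facts of $v$. The only element of depth at most $d$ that a hit inside the dive can contribute is $v$. Hence

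$$\Delta_{b+1}=\{u\in\Delta_{a-1}:\mathsf{Anc}(v;u)\}\ \cup\ \{v:\alpha\text{ hits at the dive}\}\ \cup\ H_{b+1}.\tag{28}$$

Pruning changes none of these three sets.

Suppose that $\rho_{b+1}$ holds in the original walk. Then $\rho$ holds at all earlier times, and by Lemma 9(3) every kept visit $V$ serves $\alpha$. It still does so after pruning. Indeed, either $\alpha$ hits at $V$, or $\alpha\in P(V)\setminus P(V')$ for some subvisit $V'$, which is then kept. So every step across the pruned dive either descends along $\mathsf{Ch}$ or leaves a visit that serves $\alpha$. By (27) and Lemma 9(3), $\rho$ holds after the pruned dive.

Thus $f(X)\subseteq M^-$, and $X$ is sound. □

Lemmas 7 and 8 and Propositions 10 and 11 prove Proposition 6, and with it Theorem 4(2).

### 5.7 Ontologies that are not homomorphism-closed

Now let $O$ be any decidable OCQA ontology. Let $\mathcal D'=\mathcal D\cup\{\mathsf{Neq}\}$, where $\mathsf{Neq}$ is a new binary symbol. For a $\mathcal D'$-database $E$, call $B\subseteq E|_{\mathcal D}$ *separated* if $\mathsf{Neq}(a,b)\in E$ for all distinct $a,b\in adom(B)$. For a BCQ $q$ over $\mathcal Q$ with constants from $adom(E)$, put $(E,q)\in O'$ if

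- $E$ contains a fact $\mathsf{Neq}(c,c)$, or
- $q$ is implied by a finite conjunction of BCQs $p_i$ such that $(B_i,p_i)\in O$ for separated $B_i$.

Conditions (O1) and (O2) clearly hold for $O'$. Let $h:E\to E'$ be a homomorphism. If $E'$ has no $\mathsf{Neq}$-loop, then neither has $E$, and $h$ maps each separated $B$ injectively onto a separated subset of $E'$. Condition (O3) for $O$ then shows that $O'$ is homomorphism-closed.

The ontology $O'$ is also decidable. The second alternative holds iff some variables of $q$ can be replaced by constants of $E$ so that every component $p$ of the result satisfies $(B,p)\in O$ for some separated $B$. Here components are taken with respect to shared variables. To see that this condition is necessary, map $q$ into the conjunction of the $p_i$, taken with disjoint variables, and replace the variables that are sent to constants. Each remaining component maps into a single $p_i$, and (O2) applies.

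Let $\Sigma'$ be the TGD set constructed above for $O'$. Obtain $\Sigma$ by adding

$$\mathsf{Dom}(x),\mathsf{Dom}(y)\to x=y\ \vee\ \mathsf{Neq}(x,y).\tag{29}$$

For a database $D$ over the schema of $\Sigma$, let $K$ be the set of constants in its $\mathcal D'$-facts and $\mathsf{Dom}$-facts. Let $D^{\ne}$ extend $D$ by $\mathsf{Neq}(a,b)$ for all distinct $a,b\in K$.

Every model of $D\cup\Sigma$ is a model of $D^{\ne}\cup\Sigma'$. Conversely, the models $M_N$ built for $D^{\ne}\cup\Sigma'$ interpret $\mathsf{Dom}$ as $K$, so they satisfy (29). Hence the two theories entail the same BCQs, and $\Sigma$ is automatically controllable.

If $D$ is over $\mathcal D$, then $D^{\ne}$ has no $\mathsf{Neq}$-loop and every subset of $D$ is separated. By (O1)–(O3), we have $(D^{\ne},q)\in O'$ iff $(D,q)\in O$. So $\Sigma$ defines $O$, which completes the proof of Theorem 4. □

## 6 Related work and discussions

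Rudolph and Thomazo [2015] characterized the single queries expressible by TGDs, and Bourgaux *et al.* [2021] characterized the decidable ones by chase termination. Zhang, Zhang and You [2016] and Zhang [2021] characterized the definable ontologies. Theorem 4 supplies the decidable case at that level. It takes all simulation of Turing machines from Bourgaux *et al.*, and the component argument in Section 5.7 from Proposition 11 of [Zhang, Zhang and You, 2016]. Zhang *et al.* [2020] proved that there is no effective universal language for tractable ontologies. This is consistent with our result, since our class is semantic.

Deciding entailment by enumerating finitely represented countermodels is an established method [Rudolph and Glimm, 2010]. Feller *et al.* [2025] develop it for width measures, and Ostropolski-Nalewaja and Thomazo [2026] show that finite countermodels do not suffice even for rule sets of bounded treewidth. Theorem 4 shows that, with automatic countermodels, the method reaches every decidable ontology. It is similar in spirit to the structural characterization of groups with decidable word problem by Boone and Higman [1974].

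Several parts of the construction have precedents. The descent through nested visits resembles the bounded-depth unravellings used for existential-positive formulas [Rossman, 2008]. The sink is a variant of the critical instance [Marnette, 2009], and Ostropolski-Nalewaja *et al.* [2022] use a loop in a similar way to absorb Boolean queries. Cherlin *et al.* [1999] construct universal graphs that avoid finitely many connected graphs under homomorphisms. Such generic structures need not be automatic [Khoussainov *et al.*, 2007], so they cannot directly serve as our countermodels.

Theorem 4 gives no complexity bound, and by Remark 1 no uniform bound exists. We have not treated overlapping data and query schemas, or ontologies specified by their entailed UCQs. For a UCQ-rewritable rule set, we obtain an automatically controllable set that defines the same ontology. We do not prove that the original set is itself automatically controllable.

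## References

[Baget *et al.*, 2011] J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175, 2011.

[Bárány *et al.*, 2011] V. Bárány, E. Grädel, S. Rubin. Automata-based presentations of infinite structures. In *Finite and Algorithmic Model Theory*, Cambridge University Press, 2011.

[Blumensath, 2006] A. Blumensath. A model-theoretic characterisation of clique width. *Ann. Pure Appl. Logic* 142, 2006.

[Boone and Higman, 1974] W. Boone, G. Higman. An algebraic characterization of groups with soluble word problem. *J. Austral. Math. Soc.* 18, 1974.

[Bourgaux *et al.*, 2021] C. Bourgaux, D. Carral, M. Krötzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. *KR*, 2021. arXiv:2107.07811.

[Calì *et al.*, 2012] A. Calì, G. Gottlob, A. Pieris. Towards more expressive ontology languages: The query answering problem. *Artif. Intell.* 193, 2012.

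[Chandra *et al.*, 1981] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[Cherlin *et al.*, 1999] G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22, 1999.

[Dvořák and Král', 2012] Z. Dvořák, D. Král'. Classes of graphs with small rank decompositions are χ-bounded. *Eur. J. Combin.* 33, 2012.

[Feller *et al.*, 2025] T. Feller, T. Lyon, P. Ostropolski-Nalewaja, S. Rudolph. Decidability of querying first-order theories via countermodels of finite width. *Log. Methods Comput. Sci.* 21(2), 2025.

[Khoussainov and Nerode, 1995] B. Khoussainov, A. Nerode. Automatic presentations of structures. In *Logic and Computational Complexity*, LNCS 960, 1995.

[Khoussainov *et al.*, 2007] B. Khoussainov, A. Nies, S. Rubin, F. Stephan. Automatic structures: Richness and limitations. *Log. Methods Comput. Sci.* 3(2), 2007.

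[Larroque *et al.*, 2025] L. Larroque, P. Ostropolski-Nalewaja, M. Thomazo. No cliques allowed: The next step towards BDD/FC conjecture. *Proc. ACM Manag. Data* 3(2), 2025. arXiv:2603.09558.

[Marnette, 2009] B. Marnette. Generalized schema-mappings: From termination to tractability. *PODS*, 2009.

[Ostropolski-Nalewaja *et al.*, 2022] P. Ostropolski-Nalewaja, J. Marcinkowski, D. Carral, S. Rudolph. A journey to the frontiers of query rewritability. *PODS*, 2022.

[Ostropolski-Nalewaja and Thomazo, 2026] P. Ostropolski-Nalewaja, M. Thomazo. Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461, 2026.

[Rabin, 1972] M. Rabin. *Automata on Infinite Objects and Church's Problem*. AMS, 1972.

[Rosati, 2011] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.* 77, 2011.

[Rossman, 2008] B. Rossman. Homomorphism preservation theorems. *J. ACM* 55, 2008.

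[Rudolph and Glimm, 2010] S. Rudolph, B. Glimm. Nominals, inverses, counting, and conjunctive queries or: Why infinity is your friend! *J. Artif. Intell. Res.* 39, 2010.

[Rudolph and Thomazo, 2015] S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. *IJCAI*, 2015.

[Zhang, 2021] H. Zhang. Characterizing the program expressive power of existential rule languages. arXiv:2112.08136, 2021.

[Zhang, Zhang and You, 2016] H. Zhang, Y. Zhang, J.-H. You. Expressive completeness of existential rule languages for ontology-based query answering. *IJCAI*, 2016. arXiv:1604.05006.

[Zhang *et al.*, 2020] H. Zhang, Y. Zhang, J.-H. You, Z. Feng, G. Jiang. Towards universal languages for tractable ontology mediated query answering. *AAAI*, 2020. arXiv:1911.11359.

# A Appendix: Detailed Proofs

## A.1 Proof of Proposition 3

Fix MSO formulas that define the given countermodel in a labelled binary tree. Add singleton labels for those constants of $D$ and $q$ that occur in it. The labellings for which these formulas define a model of $D\cup\Sigma$ that falsifies $q$ form a nonempty MSO-definable set. By Rabin's basis theorem [Rabin, 1972], this set contains a regular labelling.

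A relation that is MSO-definable in a regularly labelled binary tree is regular, under left alignment, on the words that address the nodes [Bárány *et al.*, 2011]. Reversing these words gives an automatic countermodel. □

## A.2 Proof of Proposition 5

Let $\mathcal Q=\{\mathsf E,\mathsf F\}$, and put

$$q_{\mathrm{loop}}=\exists x.\,\mathsf E(x,x),\qquad q_{\mathrm{tri}}=\exists x_1x_2x_3.\bigwedge_{i\ne j}\mathsf F(x_i,x_j).$$

Let $O$ contain $(D,q)$ iff $q$ is constant-free and implies neither $q_{\mathrm{loop}}$ nor $q_{\mathrm{tri}}$. Both queries are connected, so (O1) holds. The other closure properties and decidability are immediate. Suppose that $\Sigma$ defines $O$, and fix a database $D$ over $\mathcal D$.

Larroque *et al.* [2025] prove that if the chase of a UCQ-rewritable finite TGD set contains arbitrarily large tournaments in a binary relation, then it contains a loop in that relation. If $\Sigma$ consists of TGDs, its chase has no $\mathsf E$-loop and receives a homomorphism from every finite $\mathsf E$-tournament. These homomorphisms are injective because there is no loop. Hence $\Sigma$ is not UCQ-rewritable.

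Now let $I$ be any model of $D\cup\Sigma$ that falsifies $q_{\mathrm{tri}}$. Let $G$ join $a$ and $b$ when $I$ contains both $\mathsf F(a,b)$ and $\mathsf F(b,a)$. Then $G$ has no loops and no triangles. Every finite triangle-free graph maps homomorphically into $G$, so the finite induced subgraphs of $G$ have unbounded chromatic number.

Suppose that $I$ is tree-like. By the composition theorem for MSO, the vertices in any subtree fall into a bounded number of classes according to their neighbours outside it. The finite induced subgraphs of $G$ therefore have bounded rank-width. But for graphs of bounded rank-width, the chromatic number is bounded by a function of the clique number [Dvořák and Král', 2012]. This is a contradiction. So the non-entailed query $q_{\mathrm{tri}}$ has no tree-like countermodel. □

## A.3 Proof of Lemma 8

**Names.** Name $\star$, the constants of $D$ and the elements of the finite instance $C_N$ by single letters. Write $\hat z=z$ if $z$ is a base element, and $\hat z=*$ otherwise. Name the nulls created by (14) and (15), respectively, by

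$$z'=z\cdot(v,v'),\qquad x'=x\cdot(\hat z,v,\hat z',v',t,t').$$

The alphabet is finite. Distinct matches yield distinct names. Indeed, if $z$ is fresh then its token $x$ determines it, and $z'$ is either recorded in the last letter or equals $z\cdot(v,v')$.

Whether a word is a name can be checked on single letters and pairs of consecutive letters. One verifies that the recorded steps and links are permitted by $C_N$, and that consecutive letters agree on the walk marker, the status and, for a fresh walk, its current node. So the set of names is regular.

**The relations $\mathsf{At}$, $\mathsf{Step}$, $\mathsf{El}$ and $\mathsf{Next}$.** If the last letter of a token has $\hat z'\ne*$, that entry is its walk. Otherwise, take the maximal final block of letters with $\hat z'=*$. The name of the walk is the entry $\hat z$ of the first letter of this block, followed by the pairs $(v,v')$ of all letters of the block. This correspondence is regular under right alignment. Reading the last letter and appending a letter are regular as well. Apart from finitely many facts of $C_N$, the four relations are first-order definable from these operations, so they are regular in $W_N$.

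**The relations $\mathsf{Run}_\pi$ and $\mathsf{Done}_\pi$.** In $W_N$, their parameters $u$ and $\vec c$ range over a finite set. Rules (16) and (18) derive a fact about a tuple consisting of a walk and tokens from a regular condition on that tuple. Rules (17), (19) and (20) require, in addition, one or two $\mathsf{Run}$- or $\mathsf{Done}$-facts about a predecessor tuple.

Each component of the predecessor arises in one of two ways. If the component is a fresh walk or a token created by (15), its last letter is deleted. If it is a base element, its predecessor is one of finitely many base elements, as prescribed by $C_N$.

An alternating finite automaton can therefore verify derivations while reading the tuple from right to left. Its state holds the relation symbol, the finite parameters, and those components that have reached a base element. It guesses a rule and a predecessor, checks the regular condition in a separate branch, and continues with each required $\mathsf{Run}$- or $\mathsf{Done}$-fact. Once all components are base elements, it consults a finite table. Alternating finite automata recognize only regular languages [Chandra *et al.*, 1981], so these relations are regular.

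**Stage 4.** All other relations of $W_N$ are finite. The relations of $M_N$ are first-order definable from those of $W_N$, the set of names and the finite set $S\cup\{\star\}$. Hence $M_N$ is automatic. □
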